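# Dantzig's rule can visit $4^{m-o(m)}$ bases of a small degenerate simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the simplex method with Dantzig's pivoting rule, ties being broken by minimum index, can take $4^{m-o(m)}$ iterations to terminate on an instance with $m$ inequalities and $m$ nonnegative variables. The base 4 is best possible. The data are $\{0,1\}$-valued, and the feasible region is the unit simplex or a single point. With $\{0,1,2\}$-valued data, the degenerate iterations can be placed at a non-optimal vertex of a simplex. Mizuno, Sukegawa, and Deza obtained $2^m-1$ iterations with $\{0,1,2\}$-valued data, and a non-degenerate instance of this size allows only $O(2.6^m)$. With $m$ inequalities and $d$ suitably numbered variables, we obtain $\binom{m+d}{m}2^{-o(m+d)}$ iterations as $m,d\to\infty$.

**Keywords:** Linear optimization, simplex methods, degeneracy, stalling, cycling

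## 1 Introduction

An instance of linear optimization with $m$ inequalities and $m$ nonnegative variables has at most $\binom{2m}{m}<4^m$ bases. On the cubes of Klee and Minty [11], Dantzig's rule visits $2^m$ of them. Starting from a cube of Kitahara and Mizuno [10], Mizuno, Sukegawa, and Deza [15] showed that neither many vertices nor large numbers are needed for this. Their $\{0,1,2\}$-valued instances require $2^{m-1}+1$ iterations over a simplex, and $2^m-1$ iterations over a point. In the latter instance, the method follows the pivot sequence of the cube. No argument of this kind can come close to $4^m$, since McMullen's upper bound theorem [14] limits the number of vertices to $O(2.6^m)$.

In this paper, we close the gap between the bases 2 and 4. Under the pivoting rule of [15], we obtain terminating runs of $4^{m-o(m)}$ iterations, and cycles of that length, with $\{0,1\}$-valued data. Degeneracy thus makes the worst case of Dantzig's rule exponentially worse than on any non-degenerate instance of the same size. The construction cuts the constraint matrix into many cells of fixed size. The basis of a cell stores a digit, and there are almost as many digits, on the exponential scale, as subsets of columns. A bounded number of further rows and columns, shared by all the cells, makes the simplex method count.

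Zadeh [19] gave exponential instances with small integer entries, and Cunningham [5] gave exponential stalling for the network simplex method. For long non-degenerate paths we refer to Amenta and Ziegler [2] and to Pfeifle and Ziegler [17], and for constructions of cycles to Avis, Kaluzny, and Titley-Péloquin [3]. The closest result in spirit is due to Fukuda and Kaluzny [8]: in fixed dimension $d$, the least-index criss-cross method, which may use infeasible bases, can take $\Omega(n^d)$ pivots with $n$ inequalities. The idea of making simplex pivots carry out a computation appears in [1, 6, 7]. In the opposite direction, other pivoting rules leave a degenerate vertex quickly when given a suitable improving direction [4, 13]. We know of no earlier family with $m$ inequalities and $m$ variables on which Dantzig's rule is shown to exceed McMullen's bound by an exponential factor.

## 2 Small degenerate instances with nearly longest runs

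We consider instances with $m$ inequalities and $\boldsymbol x\in\mathbb R^d$:

$$
\text{maximize }\ \boldsymbol c\cdot\boldsymbol x\quad\text{subject to }\ A\boldsymbol x\le \boldsymbol b,\ \ \boldsymbol x\ge \boldsymbol 0,
$$

where $\boldsymbol b\ge\boldsymbol 0$. The standard form is $A\boldsymbol x+\boldsymbol y=\boldsymbol b$ with slack variables $\boldsymbol y\ge\boldsymbol 0$. The $m+d$ variables are numbered, and "first" refers to this numbering. The *run* starts from the basis of slack variables and applies the following rule.

> Among the variables with the largest positive reduced cost, the first one enters. Among the basic variables attaining the minimum ratio, the first one leaves.

The *unit simplex* is $\{\boldsymbol x\ge\boldsymbol 0:\sum_j x_j\le 1\}$.

**Proposition 2.1.** *For every $\varepsilon>0$ there is $n_0$ with the following property. Let $m,d\ge n_0$ and*

$$
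T=2^{-\varepsilon(m+d)}\binom{m+d}{m}.
$$

*Each of the following is realized by an instance with $m$ inequalities and $d$ variables, together with a numbering.*

*(i) The data $A,\boldsymbol b,\boldsymbol c$ are $\{0,1\}$-valued and the feasible region is the unit simplex. The run visits exactly 2 vertices, and terminates after at least $T$ degenerate iterations at the second one.*

*(ii) The data are $\{0,1\}$-valued and the feasible region is a single point. The run terminates after at least $T$ iterations.*

*(iii) The data are $\{0,1,2\}$-valued and the feasible region is a full dimensional simplex. The run visits exactly 3 vertices and terminates. It makes at least $T$ degenerate iterations at the second vertex, which is not optimal.*

*(iv) The data are $\{0,1\}$-valued and the feasible region is the unit simplex. The run enters a cycle of at least $T$ distinct bases.*

*If $m=d$, the numbering can be taken to be $x_1,y_1,x_2,y_2,\dots,x_m,y_m$.*

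The last numbering is the one that reproduces the pivot sequences of [15]. Our proof depends on the minimum index rule for ties, and it does not give a practical value of $n_0$.

**Corollary 2.2.** *Among instances with $m$ inequalities and $m$ variables, the longest terminating run has $4^{m-o(m)}$ iterations. The same holds for $\{0,1\}$-valued instances over the unit simplex. A run without degenerate iterations has $O((27/4)^{m/2})=O(2.6^m)$ iterations.*

*Proof.* The next basis is determined by the current one, so a terminating run repeats no basis and has fewer than $\binom{2m}{m}$ iterations. Item (i) gives the lower bound. By [14], an $m$-dimensional polytope with at most $f$ facets has at most
$\binom{f-\lceil m/2\rceil}{\lfloor m/2\rfloor}+\binom{f-\lfloor m/2\rfloor-1}{\lceil m/2\rceil-1}$
vertices. Taking $f=2m+1$, where one inequality is added to bound the feasible region, gives the last claim. $\square$

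In particular, for $m=d$ and small $\varepsilon$, the runs of Proposition 2.1 cannot be reproduced on any non-degenerate perturbation of the instance.

## 3 Proof of Proposition 2.1

We mostly work with *homogeneous* systems $A\boldsymbol x+\boldsymbol y=\boldsymbol 0$. A basic variable *blocks* if it decreases when the entering variable increases, that is, if the entering column has a positive coordinate on it. In a homogeneous system, the first blocking variable leaves. We write $\pi$ for the vector of simplex multipliers, so that a variable with cost $c$ and column $a$ has reduced cost $c-\pi\cdot a$. For a set $R$ of rows, $\pi(R)$ is the sum of the multipliers over $R$.

We first illustrate the mechanism that drives the construction. It is modelled on the circulant matrices of Morris [16]. Maximize $z=-x_1-x_2-x_3$ subject to $y_i+x_i+3x_{i+1}=0$, with indices modulo 3 and the slacks numbered first. Consider the dictionary

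$$
\begin{array}{rcrrr}
z&=&y_1&+2x_2&-x_3\\ \hline
x_1&=&-y_1&-3x_2&\\
y_2&=&&-x_2&-3x_3\\
y_3&=&3y_1&+9x_2&-x_3
\end{array}
$$

Here $x_2$ enters and $y_2$ leaves, which gives

$$
\begin{array}{rcrrr}
z&=&y_1&-2y_2&-7x_3\\ \hline
x_1&=&-y_1&+3y_2&+9x_3\\
x_2&=&&-y_2&-3x_3\\
y_3&=&3y_1&-9y_2&-28x_3
\end{array}
$$

Next $y_1$ enters and $x_1$ leaves, and we recover the first dictionary with shifted indices. In the second dictionary, row 2 has a positive multiplier while the largest reduced cost is only 1. Further variables with entries in row 2 therefore receive a temporary objective function, and can pivot before $y_1$ enters.

Section 3.1 constructs a cell. Section 3.2 makes a sequence of cells count, using changing objective functions. Section 3.3 generates these objective functions by the mechanism above. Section 3.4 passes to $\{0,1\}$-valued data, and Section 3.5 chooses the parameters.

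### 3.1 A matrix with many usable bases

Let $M$ be a $k\times l$ matrix with entries in $\{0,1\}$ whose first row is all ones, and let $n=k+l$. Order the columns of $[I\ M]$ in any way such that the unit vector $e_1$ is first.

A vector $\varphi$ *selects* a column $a$ if the maximum of $\varphi$ over the columns is positive and $a$ is the first column attaining it. A sequence of columns is *writable* if each term is selected by a rational $\varphi$ that satisfies $\varphi\cdot\boldsymbol 1\ge0$ and vanishes on the preceding terms. For example, $e_i-e_1$ selects $e_i$ for $i\ge2$, and $e_1$ selects $e_1$. Hence $(e_2,\dots,e_k,e_1)$ is writable.

A writable sequence is linearly independent. If it has fewer than $k$ terms, it can be extended: take a rational $\varphi\neq\boldsymbol 0$ vanishing on it, with the sign chosen so that $\varphi\cdot\boldsymbol 1\ge0$. Then $\varphi$ has a positive entry, so it selects a column.

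A basis of $[I\ M]$ is *good* if it can be listed as a writable sequence, and exchanging any one of its columns for any nonbasic column gives another basis.

**Proposition 3.1.** *Fix $0<\gamma\le 1/2$. If $\gamma n\le k\le(1-\gamma)n$, then $M$ can be chosen so that there are at least $\binom nk2^{-o(n)}$ good bases. The term $o(n)$ is uniform in $k$ and in the ordering.*

*Proof.* Fill rows $2,\dots,k$ of $M$ with independent uniform bits. For a set $U$ of $k$ column indices, let $R$ be the set of rows $i\ge2$ with $e_i\notin U$. For a uniformly chosen $U$, the size $|R|$ has mean at least $\gamma n/2-1$ and variance at most $n$. Thus all but a fraction $o(1)$ of the sets $U$ satisfy $|R|\ge\gamma n/4$. Fix such a set.

Let $q=\lceil\sqrt n\,\rceil$. The set $U$ contains at least $|R|$ columns of $M$; let $J$ consist of the first $|R|-q$ of them. For a column $a$ of $M$, let $\xi_a\in\{\pm1\}^R$ be the restriction of $2a-\boldsymbol 1$ to $R$. For $a\in J$, let $P$ be the orthogonal projection of $\mathbb R^R$ onto the space of vectors orthogonal to $\boldsymbol 1$ and to the restrictions of the other columns of $J$. Its rank $q'$ is at least $q$. Put $\varphi_a=P\xi_a$, extended by zeros outside $R$.

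We estimate $\varphi_a$ as in the distance computations of Tao and Vu [18]. Given $P$, the variable $\|\varphi_a\|^2=\xi_a\cdot P\xi_a$ has mean $q'$ and variance $2\sum_{i\ne j}P_{ij}^2\le2q'$. By Chebyshev's inequality, $\|\varphi_a\|^2\ge q/2$ except with probability at most $8/q$. Suppose that this inequality holds, and that $q>8$. Then:

- $\varphi_a\cdot a=\|\varphi_a\|^2/2>\|\varphi_a\|$, so $a$ has a larger value than every unit column.
- The other columns of $J$ have value 0.
- A column $a'\notin J$ of $M$ is independent of $\varphi_a$ and has value $\varphi_a\cdot\xi_{a'}/2$. By Hoeffding's inequality, this reaches $\|\varphi_a\|^2/2$ with probability at most $e^{-q/4}$.

So $\varphi_a$ fails to select $a$ with probability $O(n^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ at most $n^{2/3}$ columns of $J$ fail.

In that event, list the columns $e_i\in U$ with $i\ge2$, followed by the columns of $J$ that do not fail. This sequence is writable. Extend it to a writable basis $B(U)$. With $D=\lceil2n^{2/3}\rceil$, we have $|U\setminus B(U)|\le q+1+n^{2/3}\le D-1$ for large $n$.

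There are at most $n^{2D}$ sets $U'$ of size $k$ with $|U\setminus U'|\le D$. Such a set is a basis exactly when a certain square submatrix of $M$, of order $s\ge\gamma n/4-D$, is nonsingular. Kahn, Komlós, and Szemerédi [9] proved that a uniformly random $s\times s$ matrix with entries $\pm1$ is singular with probability $O(\sigma^s)$, for an absolute constant $\sigma<1$.

The same bound holds for our submatrix. If it does not include the row of ones, border it with a first row of ones and a first column $e_1$. Then replace each row $r$ other than the first by $2r-\boldsymbol 1$. Up to sign changes of rows and columns, the result is a uniformly random $\pm1$ matrix. Hence, with probability $1-o(1)$, all the sets $U'$ are bases and $B(U)$ is good.

It follows that, for some $M$, at least half of all the sets $U$ are within $D$ exchanges of a good basis. Each basis accounts for at most $n^{2D}=2^{o(n)}$ such sets. $\square$

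### 3.2 A counter with changing objective functions

Consider a homogeneous system with numbered variables, in which some of the variables $x_j$ are called *helpers*. A *program* for this system consists of a rational vector $w$ indexed by the rows and a finite set of *instructions*. Each instruction $t$ has a rational cost vector $f_t$ supported on the helpers, and is *idle* if $f_t=\boldsymbol 0$. There are two kinds of instructions.

- An *ordinary* instruction has at most one successor, which is different from itself.
- A *test* is not idle. It has rational outcomes $\eta_1<\dots<\eta_r$ and distinct successors $t_1,\dots,t_r$. These successors are idle and have no other predecessor.

Execution starts from the slack basis, at an instruction that is not the successor of a test. An idle instruction does nothing. Any other instruction $t$ makes one iteration of the pivoting rule for the objective $f_t$, and we require the following.

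> The entering variable has reduced cost 2 and is blocked. After the iteration, all reduced costs for $f_t$ are less than 1.

After the iteration of a test, the multipliers for $f_t$ must satisfy $w\cdot\pi=\eta_i$ for some $i$, and execution continues with $t_i$. An ordinary instruction passes to its successor, and execution stops if it has none.

From now on, *bounded* and $O(1)$ mean bounded independently of the number $g$ of cells.

**Proposition 3.2.** *Suppose that $[I\ M]$ has $G$ good bases. There is an odd integer $S\ge\max\{3,G/n\}$ such that, for each $g\ge1$, some homogeneous system with $g(k+2)+1$ rows and $g(l+2)+O(1)$ variables $x_j$ has the following two programs.*

*(i) The first stops after at least $(S^g-1)/2$ iterations.*

*(ii) The second never stops, and visits each of $S^g$ distinct bases infinitely often.*

*The number of instructions and the number of nonzero multipliers are bounded. All the entries, costs, outcomes, multipliers, and reduced costs belong to a finite set independent of $g$.*

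*Proof.* **Cells and symbols.** Add two zero rows to $[I\ M]$, and let $o_0,o_1$ be the unit vectors of these rows. A *cell* has these $k+2$ rows. Its columns are those of $[I\ M]$, followed by

$$
o_0,\quad \bar o_0=2o_0-\boldsymbol 1,\quad o_1,\quad \bar o_1=2o_1-\boldsymbol 1 .
$$

The $k+2$ unit columns are its slack variables, and they form a basis $X_I$. For $\alpha\in\{0,1\}$, let $E_\alpha$ be the basis obtained from $X_I$ by replacing $o_\alpha$ with $\bar o_\alpha$. The *symbols* are $E_0$, $E_1$, $X_I$, and the bases $B\cup\{o_0,o_1\}$ with $B$ good. We need three facts about them.

(F1) *If $a$ is a cell column other than $o_\alpha$ and $\bar o_\alpha$, then $a-o_\alpha$ has no positive coordinate in the basis $E_\alpha$.*

Indeed, the coordinate of a vector $v$ on $\bar o_\alpha$ is $v\cdot o_\alpha$, and its coordinate on a unit column $e$ of $E_\alpha$ is $v\cdot e+v\cdot o_\alpha$. For $v=a-o_\alpha$ we have $v\cdot o_\alpha\le-1$ and $v\cdot e\le1$.

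(F2) *Every symbol $X\ne E_\alpha$ can be listed as $o_\alpha,a^1,\dots,a^{k+1}$, where $a^i$ is selected among the cell columns by a rational vector $\varphi_i$ that vanishes on $o_\alpha,a^1,\dots,a^{i-1}$.*

Let $\beta=1-\alpha$. If $X\neq E_\beta$, first select $o_\beta$ by the vector $o_\beta$. Then follow the writable listing of the remaining columns, extending each $\varphi$ by zeros. The value of such a $\varphi$ on $\bar o_0$ and $\bar o_1$ is $-\varphi\cdot\boldsymbol 1\le0$. If $X=E_\beta$, select $\bar o_\beta$ by $o_\beta-e_1$, then $e_i$ by $e_i-e_1$ for $i=2,\dots,k$, and finally $e_1$ by $e_1+o_\beta$.

For the third fact, note that $e_1$ has a positive coordinate in every symbol $X$. This is because either $e_1\in X$ or all columns of $X$ are nonnegative. Let $a(X)$ be the first column with such a coordinate; it is a column of $[I\ M]$. Let $K(X)$ be the hyperplane spanned by $X\setminus\{a(X)\}$.

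(F3) *We can keep an odd number $S\ge\max\{3,G/n\}$ of symbols, including $E_0,E_1,X_I$, whose hyperplanes $K(X)$ are distinct.*

For a symbol coming from a good basis, $K(X)$ contains exactly $k-1$ columns of $[I\ M]$. Hence at most $n$ such symbols share a hyperplane. The hyperplane $K(E_\alpha)$ does not contain $o_\alpha$, whereas the hyperplane of every other symbol does. Keep one symbol for each hyperplane, giving preference to $X_I$, and discard one more if needed for parity.

**The counting sequence.** Identify the remaining symbols with the digits $0,\dots,S-1$, so that $E_0=S-1$ and $E_1=0$. On words of length $g$, *move $\alpha$* changes the first letter that differs from $E_\alpha$. Move 0 uses the exchanges $2i\leftrightarrow2i+1$, and move 1 uses the exchanges $2i-1\leftrightarrow2i$. Move $\alpha$ is an involution on the words other than $E_\alpha\cdots E_\alpha$.

The two moves form a path through all $S^g$ words, from $0\cdots0$ to $(S-1)\cdots(S-1)$. This is the reflected Gray code [12]. To see it, use induction on $g$. The words with a given last letter form such a path, and the moves that change the last letter join these $S$ paths end to end.

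Start from the word $X_I\cdots X_I$ and alternate the two moves. For one of the two choices of first move, at least $(S^g-1)/2$ moves are made before a move is unavailable. If unavailable moves are skipped instead, the path is traversed back and forth forever.

**The system.** Take $g$ cells on disjoint sets of rows, and one more row called the *sentinel*. Each helper has a vector in $\mathbb Q^{k+2}$, and its column repeats this vector in every cell. Two helpers are the *probes*. Probe $\alpha$ has vector $e_1-o_\alpha$ and entry 1 in the sentinel row. The other helpers, introduced below, have entry 0 in that row. The numbering lists the helpers, with the probes first, then cells $1,\dots,g$, and then the sentinel slack.

Suppose that a basis consists of the sentinel slack, a symbol in each cell other than $p$, and a basis $Z$ of $\mathbb Q^{k+2}$ made of helpers and columns of cell $p$. Then the following hold.

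- For costs supported on the helpers, the multipliers vanish outside cell $p$. Inside cell $p$ they are computed from $Z$ alone.
- The coordinates on $Z$ of an entering helper, or of an entering column of cell $p$, are also computed from $Z$ alone.
- If an entering helper has coordinate 0 on every basic helper, then its coordinates in another cell are those of its vector in the symbol of that cell.

To *insert* a helper means to give it cost 2, to give cost 0 to the basic helpers, and to give cost $-\Omega$ to all other helpers. The constant $\Omega$ is fixed below. Before the iteration all multipliers vanish, so the designated helper enters with reduced cost 2.

**The tests.** For each $\alpha$, a test inserts probe $\alpha$. It is executed when no helper is basic and the cells hold a word. Let $p$ be the first cell whose symbol $X$ differs from $E_\alpha$. By (F1), no variable of an earlier cell blocks, so $a(X)$ leaves from cell $p$. The multipliers in cell $p$ then form a nonzero vector that vanishes on $K(X)$. If there is no such cell, the sentinel slack leaves, and the multipliers vanish in all cells.

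By (F3), a generic rational vector in $\mathbb Q^{k+2}$ has distinct nonzero inner products with the possible multiplier vectors of each test. Let $w$ repeat this vector in every cell and vanish on the sentinel. The outcome then identifies $X$, and is 0 exactly when move $\alpha$ is unavailable. Each outcome is followed by its own idle instruction.

After outcome 0, the next instruction gives cost $-2$ to the probe and $-\Omega$ to the other helpers. The sentinel slack enters with reduced cost 2, the probe leaves, and all multipliers become 0. The first program stops here, while the second goes to test $1-\alpha$.

**Changing a symbol.** After the outcome $X$, let $X'$ be the partner of $X$ under move $\alpha$, and let $a^i,\varphi_i$ be given by (F2) for $X'$. The following instructions are executed, with new helpers for each pair $(\alpha,X)$. These helpers are numbered in the order in which they are to leave. Thus a helper that is due to leave is the first basic variable, and it does leave provided that it blocks.

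1. Insert a helper with the same vector as the probe. The probe blocks and leaves.

2. For each $a\in X\setminus\{o_\alpha,a(X)\}$ in turn, insert a helper with vector $a-o_\alpha$. Its only nonzero coordinates on $Z$ are $1$ on $a$ and $-1$ on $o_\alpha$. By (F1), nothing blocks in the earlier cells, so $a$ leaves. At the end, $Z$ consists of $o_\alpha$ and $k+1$ helpers.

3. The vectors $\varphi_i$ are linearly independent and vanish on $o_\alpha$. Let $h^1,\dots,h^{k+1}$ be the dual basis of $\mathbb Q^{k+2}$ modulo $o_\alpha$. Since $k+1\ge2$, the current helpers can be listed so that the change of basis to $h^1,\dots,h^{k+1}$ has positive determinant. Such a matrix is a product of elementary shears and a positive diagonal matrix. We therefore reach $h^1,\dots,h^{k+1}$ by insertions, each replacing a helper $h$ by $\mu h+\mu'h'$, where $\mu>0$ and $h'$ is another basic helper. Each time, $h$ blocks and leaves.

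4. For $i=1,\dots,k+1$, we have $Z=\{o_\alpha,a^1,\dots,a^{i-1},h^i,\dots,h^{k+1}\}$. Give $h^i$ the cost $-2(\varphi_i\cdot h^i)/(\varphi_i\cdot a^i)$, the other basic helpers cost 0, and the remaining helpers cost $-\Omega$. A column $a$ of cell $p$ then has reduced cost $2(\varphi_i\cdot a)/(\varphi_i\cdot a^i)$, so $a^i$ enters with reduced cost 2. Its coordinate on $h^i$ is positive, so $h^i$ leaves. All multipliers become 0.

Cell $p$ now holds $X'$ and no helper is basic. Execution continues with test $1-\alpha$. None of these instructions depends on $p$ or $g$.

**The constants.** Multiply the vectors of all helpers by one large factor, using the scaled vectors in the costs of step 4 and in the outcomes. This changes the sign of no coordinate, and it divides the cell multipliers after each insertion by that factor. Hence all cell variables have reduced cost less than 1 after each insertion. A variable that has just left has a negative reduced cost.

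Finally, the multipliers do not depend on $\Omega$, and only finitely many cases occur. Choose $\Omega$ so large that every helper of cost $-\Omega$ has negative reduced cost in all of them. The requirements on a program now hold. Since the programs perform the alternating moves, (i) and (ii) follow. $\square$

### 3.3 A single objective function

A family of homogeneous instances, indexed by $g$, is *tame* if the following conditions hold.

- The rows are partitioned into a bounded number of classes. Each column of $A$ is the sum of a $\{0,1\}$-vector and a vector that is constant on each class. These constants and the costs belong to a fixed finite set of rationals.
- Along the run, $\pi(R)$ is bounded for each class $R$.
- Every entering variable has reduced cost at least 1 and is blocked.

**Proposition 3.3.** *For either program of Proposition 3.2, adding a bounded number of rows and variables gives a tame family of instances with the following property. The iterations of the run in which an original variable enters are exactly the iterations of the program. The run ends at an optimal basis if the program stops, and is infinite otherwise.*

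*Proof.* We call the original rows and variables the *memory*, and write its equations as $A\boldsymbol x+\boldsymbol y=\boldsymbol 0$.

**The instance.** Form a directed graph with a node $t$ and a *gate* $t^\circ$ for each instruction $t$, and a *selector* $(t,i)$ for each outcome of each test $t$. The arcs are:

- $t^\circ\to t$ for every instruction $t$;
- $t\to t'^{\circ}$ when $t'$ is the successor of an ordinary instruction $t$;
- $t\to(t,i)\to t_i^\circ$ for each outcome of a test $t$.

There is no directed cycle of length 2.

Let $\lambda\ge2$ be an integer exceeding the absolute value of every reduced cost met by the program, before or after an iteration. For each test, choose rationals $\theta_1<\eta_1<\theta_2<\eta_2<\cdots$. Then choose positive rationals $\kappa_1,\kappa_2,\dots$ successively, so that

$$
\kappa_i(\eta_i-\theta_i)>\kappa_j(\eta_i-\theta_j)\qquad\text{for all }j<i. \tag{1}
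$$

Scale the $\kappa_i$ down by a common factor, so that $|\kappa_i\theta_i|<1$ and $\lambda\kappa_i|w\cdot\pi|<1/2$ for every multiplier vector $\pi$ met by the program. We omit the dependence of $\eta_i,\theta_i,\kappa_i$ on the test from the notation.

Each node $\nu$ has a row, a slack $y_\nu$, and a variable $x_\nu$ of cost $-1$. Memory variables have cost 0. The equations are:

$$
\begin{array}{ll}
\text{memory:}& A\boldsymbol x+\boldsymbol y+\lambda\, w\sum_{(t,i)}\kappa_i\,x_{(t,i)}=\boldsymbol 0,\\[3pt]
\text{gate }t^\circ:& y_{t^\circ}+x_{t^\circ}+(\lambda+1)x_t=0,\\[3pt]
\text{ordinary }t:& y_t+x_t+(\lambda+1)x_{t'^{\circ}}-f_t\cdot\boldsymbol x/\lambda=0,\\[3pt]
\text{test }t:& y_t+x_t+\sum_i(2-\kappa_i\theta_i)x_{(t,i)}-f_t\cdot\boldsymbol x/\lambda=0,\\[3pt]
\text{selector }(t,i):& y_{(t,i)}+\sum_{j\le i}x_{(t,j)}+(\lambda+1)x_{t_i^\circ}=0.
\end{array}
$$

The term in $x_{t'^{\circ}}$ is omitted if $t$ has no successor. Let $\nu_0$ be the gate of the first instruction. Add a row $y_*+x_*+2x_{\nu_0}=0$, give $x_*$ cost 2, and raise the cost of $x_{\nu_0}$ to 3. The numbering lists the following groups in order:

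1. the slacks of selectors, by increasing $i$ within each test;
2. the slacks of gates;
3. the variables $x_\nu$ of selectors;
4. the memory variables, in their original order;
5. the variables $x_t,y_t$ of instruction nodes;
6. the variables $x_\nu$ of gates;
7. $y_*$ and $x_*$.

In the first iteration, $x_{\nu_0}$ enters and $y_{\nu_0}$ leaves. In the second, $x_*$ enters and $y_*$ leaves. As long as $x_*$ is basic, its row has multiplier 2. So $y_*$ does not enter, and $x_{\nu_0}$ behaves as if its cost were $-1$.

A node $\nu$ is *on* if $x_\nu$ is basic in place of $y_\nu$. The *next node* after $\nu$ is the head of its outgoing arc or, if $\nu$ is a test, the selector of the actual outcome. We prove by induction that the set of nodes that are on evolves as

$$
\{\nu\}\ \longrightarrow\ \{\nu,\nu'\}\ \longrightarrow\ \{\nu'\},
$$

where $\nu'$ is the next node after $\nu$. We also prove that the iteration of a non-idle instruction $t$ takes place in the state $\{t^\circ,t\}$.

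**Entering variables.** Nodes that are not on have multiplier 0. The memory variables have the multipliers and reduced costs that belong to the objective $\sum_t\pi_tf_t/\lambda$. In both states $\{\nu\}$ and $\{\nu,\nu'\}$, the column of $x_\nu$ gives $\pi_\nu=-1$. When $\nu$ is a selector, this uses the fact that no instruction node is on, so that the memory multipliers vanish. Hence $y_\nu$ has reduced cost 1.

If $\nu'$ is on and is not a selector, then $\pi_{\nu'}=\lambda$. The memory objective is therefore $f_{\nu'}$ if $\nu'$ is on and is an instruction node, $-f_\nu/\lambda$ if $\nu$ is an instruction node, and $\boldsymbol 0$ otherwise. By the choice of $\lambda$ and the requirements on a program, all memory variables have reduced cost less than 1, with one exception. In the state $\{t^\circ,t\}$, before the iteration of a non-idle $t$, the largest is 2.

The variable of a selector $(t,i)$ has reduced cost

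$$
-1-\sum_{j\ge i}\pi_{(t,j)}-(2-\kappa_i\theta_i)\pi_t-\lambda\kappa_i\,w\cdot\pi. \tag{2}
$$

Suppose that $t\ne\nu$. If $\nu$ is a selector, the last two terms vanish and (2) is at most 0. Otherwise no selector of $t$ is on and $\pi_t\ge0$, so (2) is negative.

Suppose that $t=\nu$ and that the actual outcome is $\eta_s$. Then $w\cdot\pi=-\eta_s/\lambda$, and (2) becomes

$$
1+\kappa_i(\eta_s-\theta_i)-\sum_{j\ge i}\pi_{(t,j)}.
$$

In the state $\{t\}$, inequality (1) shows that this is largest at $i=s$ only, where it exceeds 1. In the state $\{t,(t,s)\}$, we have $\pi_{(t,s)}=1+\kappa_s(\eta_s-\theta_s)>0$. The reduced cost is then negative for $i<s$, and less than 1 for $i>s$.

A nonbasic variable $x_\mu$ of a gate or an instruction node has reduced cost $\lambda$ if $\nu\to\mu$ is an arc, and a negative reduced cost otherwise.

Thus $x_{\nu'}$ enters in the state $\{\nu\}$. In the state $\{\nu,\nu'\}$, the memory variable prescribed by the program enters if an iteration is pending, and $y_\nu$ enters otherwise. If $\nu$ has no next node, then $y_\nu$ enters in the state $\{\nu\}$.

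**Leaving variables.** Memory variables change only if one of them enters or the variable of a selector changes.

Suppose that $x_{\nu'}$ enters in the state $\{\nu\}$. Row $\nu'$ shows that $y_{\nu'}$ blocks. We check that no earlier variable blocks.

- If $\nu'$ is a selector, the only other selector slacks that change belong to later outcomes of the same test.
- If $\nu'$ is a gate and $\nu$ is an instruction node, then $\nu'$ follows no selector. So the selector slacks and the memory are fixed. The variable $x_\nu$ decreases, the slack of the gate of $\nu$ increases, and the remaining gate slacks are fixed.
- If $\nu'$ is a gate and $\nu$ is a selector, then $x_\nu$ decreases. So the basic selector slacks increase or are fixed, and the other gate slacks are fixed.
- If $\nu'$ is an instruction node, the memory is fixed. The only other blocking variable is $x_\nu$, which is in group 6.

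In each case $y_{\nu'}$ leaves.

Suppose that $y_\nu$ enters. If $\nu'$ is on, row $\nu'$ shows that $x_{\nu'}$ is fixed. Row $\nu$ then shows that $x_\nu$ blocks. If $\nu$ is not a selector, the memory is fixed and nothing else blocks. If $\nu$ is a selector, the basic variables of groups 1 and 2 increase or are fixed, and $x_\nu$ precedes all other basic variables. In both cases $x_\nu$ leaves.

Suppose that a memory variable enters in the state $\{t^\circ,t\}$. No selector is on, so the memory variables change as in the original system. Since $t$ is not idle, its gate follows no selector. Hence no basic variable of groups 1 to 3 changes, and the memory variable prescribed by the program leaves.

This completes the induction. If the program stops, the last node is turned off. Then no reduced cost is positive, and the basis is optimal.

**Tameness.** Put the rows that have the same position in the $g$ cells into one class, and let every other row be a class by itself. The column of $\bar o_\alpha$ in cell $p$ becomes a $\{0,1\}$-vector when 1 is added on all cell rows except those corresponding to $o_\alpha$. Every other column of a cell is a $\{0,1\}$-vector, and all remaining columns are constant on each class. The other conditions follow from the computations above and the last sentence of Proposition 3.2. $\square$

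### 3.4 Passing to $\{0,1\}$-valued data

**Proposition 3.4.** *For a tame family and $\beta\in\{0,1\}$, there are $\{0,1\}$-valued instances with $\boldsymbol b=\beta\boldsymbol 1$ and a bounded number of additional rows and variables, such that the following hold.*

*(i) One inequality is $\sum_jx_j\le\beta$, and its slack is basic throughout the run.*

*(ii) The first entering variable $x_0$ has cost 1 and an all-ones column. It stays basic, and all later iterations are degenerate.*

*(iii) After an initial sequence of iterations, the run makes the same exchanges as the original run. If the original run is finite, one more iteration gives an optimal basis.*

*(iv) Every entering variable has reduced cost at least 1, and at least 2 if its cost is 0.*

*Proof.* Multiply the objective by a fixed positive integer, so that the costs are integers and every entering variable has reduced cost at least 3. Append a variable with a zero column and cost 2. It enters exactly when the original run ends, and nothing blocks it. We call the resulting rows and variables *old*, and let $C$ bound the absolute values of the costs $c_j$.

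Choose integers $L\ge2$ and $N$, independent of $g$, such that $|\pi(R)|<L$ for all classes $R$ along the run, and each old column of $A$ has the form

$$
a_j=a_j^0+\sum_R\frac{n_{Rj}}{L}\,\boldsymbol 1_R .
$$

Here $a_j^0$ is a $\{0,1\}$-vector, and the $n_{Rj}$ are integers with $|n_{Rj}|\le N$.

**The instance.** For each class $R$ in turn, add a block of *extra rows*, in the order

$$
p,\quad q_1,\dots,q_L,\quad r,\quad u_1^+,\dots,u_N^+,\quad u_1^-,\dots,u_N^- .
$$

Then add the extra rows $v_1^+,\dots,v_C^+,v_1^-,\dots,v_C^-,\omega$, in this order. Associate a set of rows $Z(\rho)$ with each extra row $\rho\ne\omega$, as follows. In the first five columns, all the named extra rows belong to the block of $R$.

$$
\begin{array}{c|ccccccc}
\rho&p&q_i&r&u_i^+&u_i^-&v_i^+&v_i^-\\ \hline
Z(\rho)&\{p,r\}&\{q_i,p\}&\{q_1,\dots,q_L\}\cup R&\{u_i^+,r\}&\{u_i^-,p\}&\{v_i^+,\omega\}&\{v_i^-,v_i^+\}
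\end{array}
$$

Finally, add an *objective row* and a *sum row*. The columns are as follows.

- The variable $x_0$ has cost 1 and an all-ones column.
- For each extra row $\rho\neq\omega$, a variable $x_\rho$ has cost 1. Its column is 0 on $Z(\rho)$ and 1 elsewhere.
- An old variable $x_j$ has cost 0, and its column on the old rows is $a_j^0$. In the block of $R$, it has ones in $|n_{Rj}|$ of the rows $u_i^+$ if $n_{Rj}>0$, and in $|n_{Rj}|$ of the rows $u_i^-$ if $n_{Rj}<0$. Likewise, it has ones in $|c_j|$ of the rows $v_i^+$ or $v_i^-$, according to the sign of $c_j$. It has a 1 in the sum row, and its other entries are 0.

Thus the objective row equals the cost vector, and the sum row is all ones.

The numbering lists the slacks of the extra rows in the order of these rows, then the old variables and old slacks in their order. It continues with the slack of the objective row, the slack of the sum row, $x_0$, and the variables $x_\rho$ in the order of their rows.

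**The initial iterations.** First $x_0$ enters, and the slack of the first extra row leaves. Now $x_0=\beta$ and all other variables are 0. While $x_0$ is basic, the multipliers sum to 1, so $x_\rho$ has reduced cost $\pi(Z(\rho))$.

For an extra row $\rho$, define

$$
\pi^\rho=
\begin{cases}
\frac1L\left(e_r-e_p+\sum_ie_{q_i}\right)&\text{if }\rho\text{ is the row }r\text{ of a block},\\[2pt]
e_\omega-\sum_ie_{v_i^+}+\sum_ie_{v_i^-}&\text{if }\rho=\omega,\\[2pt]
e_\rho&\text{otherwise.}
\end{cases}
$$

The entries of $\pi^\rho$ sum to 1. The vector is supported on the extra rows up to $\rho$, and its entry in row $\rho$ is positive. It also sums to 0 on $Z(\rho')$ for every extra row $\rho'$ before $\rho$. Hence it is the multiplier vector once the slacks of the extra rows up to $\rho$ have been replaced by $x_0$ and these variables $x_{\rho'}$.

Consider such a basis with $\rho\ne\omega$. The variable $x_\rho$ has reduced cost 1. The other nonbasic variables of cost 1 come later and have reduced cost at most 1. Slacks have reduced cost at most $1/L$, and old variables at most 0. Therefore $x_\rho$ enters.

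Let $\rho^+$ be the next extra row. Its slack is the first basic variable; let $\zeta$ be the coordinate of the entering column on it. The product of $\pi^{\rho^+}$ with a column equals the cost of that column, both for $x_\rho$ and for every basic variable other than this slack. Expanding the entering column in the basis, we find that its reduced cost equals $\zeta\,\pi^{\rho^+}_{\rho^+}$. So $\zeta>0$, and this slack leaves.

By induction, we reach the basis consisting of $x_0$, all the $x_\rho$, the old slacks, and the slacks of the last two rows.

**The simulation.** Given a vector $\varphi$ on the old rows and a number $\tau$, extend $\varphi$ to a vector $\pi$ as follows. In the block of $R$, put

$$
\pi_p=\pi_{u_i^+}=\varphi(R)/L,\qquad \pi_r=\pi_{q_i}=\pi_{u_i^-}=-\varphi(R)/L .
$$

Put $\pi_\omega=\pi_{v_i^-}=\tau$ and $\pi_{v_i^+}=-\tau$, and put 0 on the last two rows.

Then $\pi$ sums to 0 on every $Z(\rho)$. Since the classes partition the old rows, its total sum is $\tau$. Its product with the column of $x_0$ or of any $x_\rho$ is therefore $\tau$. Its product with the new column of an old variable is $\varphi\cdot a_j-\tau c_j$, and this includes the old slacks.

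Suppose that the basic old variables form a basis of the old run. Take $\tau=1$, and let $\varphi$ be the old multiplier vector. Then $\pi$ is the new multiplier vector, and all old variables keep their old reduced costs. The slacks of the extra rows have reduced cost at most 1. So the same variable enters as in the old run.

Now take $\tau=0$, and let $\varphi$ be a row of the old basis inverse. Then $\pi$ is the corresponding row of the new basis inverse. So the entering column keeps its coordinates on the basic old variables. These variables have value 0 and precede all other basic variables. Hence the same variable leaves as in the old run.

If the appended variable enters, no old variable blocks. The slack of the objective row equals $\beta$ minus the objective function. It has value 0 and blocks, so it leaves. The objective function is then $\beta$ minus a nonbasic variable, and the basis is optimal. $\square$

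### 3.5 The four instances and their size

Apply Propositions 3.3 and 3.4 to the programs of Proposition 3.2. The sum row implies all the other inequalities. Hence the feasible region is the unit simplex for $\beta=1$, and the origin for $\beta=0$.

The first program gives instances as in items (i) and (ii) of Proposition 2.1, with at least $(S^g-1)/2$ degenerate iterations. The second program, with $\beta=1$, gives an infinite run. This run is eventually periodic and meets each of the $S^g$ words infinitely often. It therefore gives item (iv), with a cycle of at least $S^g$ bases.

For item (iii), start from the instance for item (i). Double the right-hand side and the columns of all variables of cost 1, leaving the costs unchanged. Add a variable $x_\infty$, numbered last, with cost 1 and an all-ones column. Then add the inequality $\boldsymbol c\cdot\boldsymbol x\le2$ for the new cost vector, and number its slack before $x_0$. The data are $\{0,1,2\}$-valued. The former sum row still implies all the other inequalities, so the feasible region is a full dimensional simplex.

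The first iteration is as before, and gives $x_0=1$ with the new slack equal to 1. From then on the multipliers are half of their former values. Reduced costs are thus unchanged for the former variables of cost 1 and halved for those of cost 0, while $x_\infty$ has reduced cost $1/2$. The signs of the coordinates on the former variables do not change. By Proposition 3.4(iv), the former run is repeated in full.

After that, $x_\infty$ enters. Only $x_0$ and the new slack change, and both reach 0 at $x_\infty=2$. The new slack leaves, which gives an optimal basis. The three vertices visited have objective values 0, 1, and 2, as required.

All these instances have $g(k+2)+O(1)$ inequalities and $g(l+2)+O(1)$ variables. They can be enlarged in two ways: by zero rows, and by variables of cost 0 whose only nonzero entry is a 1 in the sum row. The slack of a zero row never blocks, and such a variable always has reduced cost 0. Wherever they are placed in the numbering, the run is unchanged and the feasible region keeps its stated form.

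It remains to choose the parameters. We may assume that $\varepsilon<1$. Let $H$ be the binary entropy function, let $\gamma\in(0,1/4)$ satisfy $H(2\gamma)=\varepsilon$, and put $\delta=m/(m+d)$. Recall that $\binom{m+d}{m}\le2^{H(\delta)(m+d)}$. If $\delta\notin[2\gamma,1-2\gamma]$, then $T\le1$, and it suffices to enlarge fixed instances.

Otherwise, let $k=\lfloor\delta n\rfloor$ and $l=n-k$, where $n$ is an even integer depending only on $\varepsilon$. By Propositions 3.1 and 3.2, we can take $n$ so large that, for all such $\delta$,

$$
\frac3n\le\frac{\varepsilon\gamma}3\qquad\text{and}\qquad\log_2S\ge\Big(H(\delta)-\frac\varepsilon3\Big)n .
$$

Only finitely many values of $k$ occur, so the terms $O(1)$ are bounded in terms of $\varepsilon$. Set

$$
g=\Big\lfloor\Big(1-\frac\varepsilon3\Big)\frac{m+d}{n}\Big\rfloor .
$$

Then

$$
g(k+2)\le m-\frac{\varepsilon\gamma}{3}(m+d),\qquad g(l+2)\le d-\frac{\varepsilon\gamma}{3}(m+d).
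$$

For large $m+d$, the instances can therefore be enlarged to exactly $m$ inequalities and $d$ variables. Moreover,

$$
\log_2S^g\ge\Big(H(\delta)-\frac{2\varepsilon}{3}\Big)(m+d)-n,
$$

so $(S^g-1)/2\ge T$ for large $m+d$.

Finally, suppose that $m=d$, so that $k=l$. Order the columns of $[I\ M]$ alternately from $I$ and from $M$. The variables of the $g$ cells are consecutive in the numbering, and they alternate between slack and non-slack variables. Only a bounded number of other variables are needed before enlarging. Inserting a bounded number of zero rows and variables of cost 0 makes the whole numbering alternate, starting with a non-slack variable. The remaining rows and variables are appended in pairs. After renaming rows and columns, the numbering is $x_1,y_1,\dots,x_m,y_m$. This completes the proof of Proposition 2.1. $\square$
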